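# THE PRICE OF ONE MATRIX PER PIECE: SHARP BOUNDS FOR THE EXTENDED QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper determines the worst-case local rate of Kojima and Shindo's extension of Broyden's method, which stores one matrix for each piece of a PC¹ mapping. Take any complementarity problem in $n$ variables, and a solution that satisfies their regularity condition and has $d\ge3$ degenerate indices. Over nearby starting points and initial matrices of relative error at most $\delta\le1/8$, the worst error reduction in $k$ steps is $(\Theta(\delta)\min\{1,\sqrt{2^dn/k}\})^k$, with absolute constants. Thus convergence may remain linear for $2^dn$ steps. If the problem is linear, the error quotients of one such run can eventually dominate a given nonnegative sequence if and only if that sequence is square summable.

## 1. Introduction

Kojima and Shindo [8] carried Broyden's method [2] over to piecewise smooth equations. Let $F:R^n\to R^n$ be PC¹. That is, $F$ is continuous and agrees with a $C^1$ mapping $f_i:R^n\to R^n$ on each closed piece $U_i$ of a locally finite subdivision of $R^n$. Their method keeps a separate matrix $M(i)$ for each piece it has met.

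**Algorithm EQN.** (The extended Broyden method, with a rule $C(i,y)$ for initial matrices.)

Step 0. Take $y^0\in R^n$ and let $q\leftarrow0$.

Step 1. Select a piece $U_i\ni y^q$. If it has not been selected before, let $M(i)\leftarrow C(i,y^q)$.

Step 2. Solve $M(i)s_q=-f_i(y^q)$, and let
$$y^{q+1}\leftarrow y^q+s_q,\qquad M(i)\leftarrow M(i)+\{f_i(y^{q+1})-f_i(y^q)-M(i)s_q\}s_q^T/\|s_q\|^2 .$$
Increase $q$ by one and return to Step 1.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $F(z)=0$ and $I(z)=\{i:z\in U_i\}$, and let $m$ be the number of elements of $I(z)$. The hypothesis of [8] is the following.

**Condition 1.** For each $i\in I(z)$,

(a) $A_i=Df_i(z)$ is nonsingular,

(b) $Df_i$ is Lipschitz continuous near $z$.

We call an execution of Algorithm EQN a *$(\gamma,\delta)$-run* if $0<\|y^0-z\|\le\gamma$ and
$$\|A_i^{-1}C(i,y)-I\|\le\delta\quad\text{whenever } i\in I(z),\ y\in U_i,\ \|y-z\|\le\gamma .$$
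Apart from the size of the constants, this is the starting condition of Theorem 3 of [8]. That theorem states that, for small $\gamma$ and $\delta$, the *quotients*
$$\varepsilon_q=\|y^{q+1}-z\|/\|y^q-z\|$$
tend to zero. (If a run reaches $z$, it stops and its later quotients are taken to be zero.)

The main application is the complementarity problem $x\ge0$, $f(x)\ge0$, $x^Tf(x)=0$. It corresponds to $F(y)=f(y^+)+y^-$, where $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. Here the pieces are the orthants. If $z$ has $d$ zero coordinates, called degenerate indices, then $m=2^d$.

For smooth equations much more is known. Gay [5] proved that Broyden's method solves a nonsingular linear system within $2n$ steps, and deduced local $2n$-step quadratic convergence. Lin, Ye and Zhang [9] gave an explicit bound of the form $(c/\sqrt k)^k$. Griewank [6] related the rate in Hilbert space to the singular values of the initial matrix error. For complementarity problems, Sun and Han [11] and Han and Sun [7] obtained Q-superlinear convergence with only one stored matrix. These results do not tell how long Algorithm EQN may take to become superlinear, or how fast it is from then on.

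This paper answers both questions for $d\ge3$. Put
$$\rho_k=\min\{1,\sqrt{mn/k}\}.$$
We show that for *every* PC¹ mapping on the orthants and every solution with $d\ge3$ satisfying Condition 1,
$$(\delta\rho_k/2000)^k\ \le\ \sup\frac{\|y^k-z\|}{\|y^0-z\|}\ \le\ (3\delta\rho_k)^k\qquad(k\ge1).\tag{1.1}$$
The supremum is over all $(\gamma,\delta)$-runs, with $0<\delta\le1/8$ and $\gamma$ small. So the dependence on $k$, $n$, $d$ and $\delta$ is determined simultaneously. In the worst case, the updates gain no more than a constant factor per step during the first $2^dn$ steps. Gay's termination theorem has no counterpart here, even with $2n$ replaced by a function of $n$ and $d$.

Section 2 proves the upper bound (Theorem 1). This is the Frobenius norm argument of Broyden, Dennis and Moré [3], [4], summed over the pieces. The new results are the lower bounds. Section 3 proves the left side of (1.1) (Theorem 2). Section 4 shows, for affine pieces, that square summability is the only upper restriction on the quotients of an infinite run (Theorem 3). In both we prescribe the iterates and fit the data afterwards, as is common for quasi-Newton counterexamples (see, for example, [10]). Here, however, the mapping is given and only the initial data may be fitted. Section 5 presents an explicit example in which all initial matrices come from one approximate Jacobian and the delay is still exponential.

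## 2. Error Equations and an Upper Bound

Assume Condition 1. Fix $K$ and $\gamma_0>0$ such that the ball $\|y-z\|\le\gamma_0$ meets only the pieces with $i\in I(z)$, and $\|A_i^{-1}Df_i(y)-I\|\le K\|y-z\|$ on this ball for these $i$. Let
$$x^q=y^q-z,\qquad \hat s_q=s_q/\|s_q\|,\qquad R_i(x)=A_i^{-1}f_i(z+x)-x .$$
If step $q$ uses the piece $U_i$, let $E$ and $E^+$ be the values of $A_i^{-1}M(i)-I$ before and after the step. Then
$$x^{q+1}=-Es_q-R_i(x^q),\tag{2.1}$$
$$E^+=E(I-\hat s_q\hat s_q^T)+g_q\hat s_q^T,\qquad g_q=\{R_i(x^{q+1})-R_i(x^q)\}/\|s_q\|.\tag{2.2}$$

**Theorem 1.** Suppose that Condition 1 holds, $0<\delta\le1/8$, $\gamma\le\gamma_0$ and $K\gamma\le\delta/2$. Then every $(\gamma,\delta)$-run is well defined and satisfies
$$\varepsilon_q\le3\delta,\qquad\sum_q\varepsilon_q^2\le9mn\delta^2,\qquad\|x^k\|\le(3\delta\rho_k)^k\|x^0\|.$$

**Proof:** Suppose that $\varepsilon_l\le3\delta<1/2$ for all $l<q$. Then $\|g_l\|\le K\|x^l\|\le2^{-l-1}\delta$ for $l<q$, so (2.2) gives $\|E\|\le2\delta$ at step $q$. Hence $I+E$ is nonsingular. Since $\|R_i(x)\|\le K\|x\|^2/2$, (2.1) yields
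$$\varepsilon_q\le(2\delta+\delta/4)/(1-2\delta)\le3\delta .$$
This proves the first inequality by induction.

By (2.2), $\|E^+\|_F^2=\|E\|_F^2-\|E\hat s_q\|^2+\|g_q\|^2$. Each of the at most $m$ initial matrices has $\|E\|_F^2\le n\delta^2$. Summation over all steps gives $\sum_q\|E\hat s_q\|^2\le(mn+1/3)\delta^2$. By (2.1),
$$\varepsilon_q\le\tfrac32\|E\hat s_q\|+2^{-q-2}\delta ,$$
and the second inequality follows from the triangle inequality in $\ell^2$. The third follows from the first two and the inequality of arithmetic and geometric means. (Q.E.D.)

When the $f_i$ are affine, (2.1) and (2.2) become
$$x^{q+1}=-Es_q,\qquad E^+=E(I-\hat s_q\hat s_q^T)=E+x^{q+1}s_q^T/\|s_q\|^2,\tag{2.3}$$
where $s_q=x^{q+1}-x^q$. The matrices $A_i$ have disappeared.

We call a solution of (2.3) with nonzero points a *model run*. Each of its steps carries a prescribed *label*, which tells which stored matrix is used and updated. All matrices will have norm less than one, so the first equation means $x^{q+1}=(I+E)^{-1}Ex^q$. We shall use the following facts.

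- The norms of the stored matrices never increase.
- Multiplying all points by one positive number gives another model run.
- For fixed labels, finitely many steps depend smoothly on the initial data.
- If $J^TJ=I$, the points $Jx^q$ and the matrices $JEJ^T$ form a model run.

From now on the pieces are the orthants, and the zero coordinates of $z$ are the first $d$. If $x_1,\dots,x_d$ are nonzero, we call their signs the *signature* of $x$. Signatures correspond to the elements of $I(z)$.

**Lemma 1.** Suppose that Condition 1 holds and $0<\delta\le1/8$. Let $x^0,\dots,x^k$ be a model run in $R^n$ with initial matrices $E_i$ of norm at most $\delta$. Assume that every point has a signature, and that each step is labeled by the signature of its starting point. Then for any $\gamma>0$ there are $(\gamma,\delta)$-runs in which $y^0,\dots,y^k$ are interior points of orthants and the first $k$ quotients are arbitrarily close to those of the model run. If the $f_i$ are affine, the quotients can be made equal, and $k=\infty$ is allowed.

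**Proof:** Take $C(i,y)=A_i(I+E_i)$ and $y^0=z+tx^0$ with small $t>0$. The points $(y^q-z)/t$ obey (2.1) and (2.2) with $R_i(x)$ replaced by $R_i(tx)/t$. This function tends to zero uniformly on bounded sets as $t\to0$. By induction on $q$, the points and matrices converge to those of the model run, and the same orthants are selected for small $t$. In the affine case $R_i=0$, and the norms $\|x^q\|$ decrease, so one value of $t$ serves for all $q$. (Q.E.D.)

## 3. A Matching Lower Bound

The proof of Theorem 1 suggests what a slow run must do: it must use up a fixed fraction of the total $mn\delta^2$ in nearly equal portions. We first use up an amount of order $\delta^2$ in this way with four pieces of the plane. A third variable then lets the run leave these pieces at a prescribed time. Finally we join about $mn$ copies.

Throughout this section $0<\theta\le1/16$, $N$ is a positive integer, and $j_0,j_1,\dots$ is the sequence of period eight
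$$0,\,1,\,2,\,3,\,0,\,3,\,2,\,1,\ \dots$$
with $j_{-1}=1$. Labels are read modulo 4. At successive occurrences of any label $j$, the preceding label alternates between $j-1$ and $j+1$, and so does the following label. Let $c_j(\psi)\in R^2$ be the unit vector with argument $j\pi/2+\psi$, and let $a=1/(20\sqrt N)$.

**Lemma 2.** There is a model run $w^0,\dots,w^N$ in $R^2$, with labels $j_q$ and initial matrices of norm $\theta$, such that
$$w^q/\|w^q\|=c_{j_q}(\pm a)\quad(q\le N),\qquad\theta a/2<\varepsilon_q\le3\theta a\quad(q<N).$$

**Proof:** Let $\chi_0=\chi_1=1$, $\chi_2=\chi_3=-1$ and $\varphi_q=\chi_{j_{q-1}}a$. Since $\chi_{j-1}=-\chi_{j+1}$, the sign of $\varphi_q$ alternates at successive occurrences of a label. Since also $c_{j-1}(\psi)=-c_{j+1}(\psi)$, the unit vector
$$u_j=(\operatorname{sign}\varphi_q)\,c_{j_{q+1}}(\chi_ja)$$
is the same for all $q$ with $j_q=j$. Start from $w^0=c_0(\varphi_0)$ and $E_j=\theta u_jc_{j+1}(0)^T$.

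We show by induction that $w^q$ has direction $c_j(\varphi_q)$, where $j=j_q$, and that the matrix used at step $q$ is
$$E=\theta\lambda\,u_jc_{j+1}(\psi)^T,\qquad\cos^q(3a)\le\lambda\le1 .$$
Here $\psi=0$ at the first occurrence of $j$, and $|\psi+\varphi_q|\le a/2$ at later ones. In both cases $\varphi_q-\psi$ has the sign of $\varphi_q$, and its modulus lies in $[a,5a/2]$. By (2.3),
$$w^{q+1}=\frac{\theta\lambda\sin(\varphi_q-\psi)}{1+\theta\lambda\,c_{j+1}(\psi)^Tu_j}\,\|w^q\|\,u_j .$$
Thus $w^{q+1}$ has the required direction. Since $\lambda\ge1-9a^2N/2>0.98$, the bounds on $\varepsilon_q$ follow.

Write $-\hat s_q=c_j(\psi')$, where $|\psi'-\varphi_q|\le\arcsin\varepsilon_q\le a/2$. In the plane, $I-\hat s_q\hat s_q^T=c_{j+1}(\psi')c_{j+1}(\psi')^T$. So the update replaces $\psi$ by $\psi'$ and multiplies $\lambda$ by $\cos(\psi'-\psi)\ge\cos3a$. At the next occurrence of $j$ the angle $\varphi$ equals $-\varphi_q$, which completes the induction. (Q.E.D.)

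The next lemma uses the orthogonal matrix
$$Q=\frac13\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}.$$

**Lemma 3.** There are a model run $\xi^0,\dots,\xi^N$ in $R^3$, with labels $j_q$ and initial matrices of norm $\theta$, and linear functions $\ell_1,\ell_2,\ell_3$ on $R^3$ such that

(A) every quotient exceeds $\theta/(40\sqrt N)$,

(B) for $q\le N$, the numbers $\ell_1(\xi^q)$, $\ell_2(\xi^q)$ and the coordinates of $Q\xi^q$ are nonzero, their signs depend only on $j_q$, and the signs of the first two determine $j_q$,

(C) $\ell_1(\xi^q)\ell_3(\xi^q)$ is positive for $q<N$ and negative for $q=N$.

**Proof:** Use the initial matrices $\operatorname{diag}(E_j,\theta)$ and the point $\xi^0=(w^0,\mu)$, with $E_j$ and $w^0$ from Lemma 2. For $\mu=0$ we recover the run of that lemma. Let $\ell_1(\xi)=\xi_1+\xi_2$ and $\ell_2(\xi)=\xi_1-\xi_2$. Since $a\le1/20$, (A) and (B) hold for $\mu=0$, and hence for small $\mu$.

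Let $t_q$ be the derivative of $\xi_3^q$ with respect to $\mu$ at $\mu=0$. Differentiating the third rows of (2.3), we get
$$(1+\theta)t_{q+1}=\theta t_q-\sum_{l<q,\ j_l=j_q}t_{l+1}\,s_l^Ts_q/\|s_l\|^2,$$
where the $s_l$ are the steps of the planar run. Put $\tau_q=t_q/\|w^q\|$ and $\bar\varepsilon=3\theta a\le0.15\,\theta$. We have $\tau_0=1$. If $\tau_{l+1}\ge4\tau_l$ for all $l<q$, then
$$(1+\theta)\varepsilon_q\tau_{q+1}\ \ge\ \theta\tau_q-\bar\varepsilon\,\frac{1+\bar\varepsilon}{1-\bar\varepsilon}\sum_{l<q}\tau_{l+1}\ \ge\ (\theta-2\bar\varepsilon)\tau_q\ \ge\ 0.7\,\theta\tau_q .$$
Since $(1+\theta)\varepsilon_q\le0.16\,\theta$, we obtain $\tau_{q+1}\ge4\tau_q$. By induction this holds for all $q<N$.

Now $|\ell_1(w^q,0)|/\|w^q\|$ lies in $[0.9,1.1]$. So for small $\mu>0$, the modulus of $\xi_3^q/\ell_1(\xi^q)$ is strictly largest at $q=N$. Fix such a $\mu$. Choose a real $\Lambda$ such that $\Lambda\xi_3^q/\ell_1(\xi^q)$ is greater than 1 for $q=N$ and less than 1 for $q<N$. Then $\ell_3(\xi)=\ell_1(\xi)-\Lambda\xi_3$ satisfies (C). (Q.E.D.)

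**Theorem 2.** Let $F$ be PC¹ on the orthant subdivision, and let $z$ be a solution with $d\ge3$ zero coordinates, so that $m=2^d$. Suppose that Condition 1 holds. Then for any $\gamma>0$, $0<\delta\le1/8$ and $k\ge1$ there is a $(\gamma,\delta)$-run such that
$$\varepsilon_q\ge\delta\rho_k/2000\qquad(q=0,\dots,k-1).$$
The points $y^0,\dots,y^k$ are interior points of orthants, so no ties occur in these steps.

**Proof:** Let $\theta=\delta/2$. We join $G\ge mn/512$ runs of length $N=\lceil k/G\rceil$ into one model run of the kind required by Lemma 1, with all quotients greater than $\theta/(40\sqrt N)$. This suffices, because $GN\ge k$ and $N\le513/\rho_k^2$.

If $n\le5$, then $mn\le160$ and we take $G=1$. We map the run of Lemma 2 into $R^n$ by the isometry
$$w\mapsto\frac{w_1+w_2}{\sqrt2}\,e_1+\frac{w_1-w_2}{\sqrt{2(d-1)}}\,(e_2+\dots+e_d),\tag{3.1}$$
where the $e_l$ are the coordinate vectors. It turns the four labels into four different signatures. From now on let $n\ge6$.

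(i) *The embeddings.* For $b=1,\dots,\lfloor n/3\rfloor-1$, call the coordinates $3b+1,3b+2,3b+3$ block $b$. There are at least $n/8$ blocks. For a given $b$, let $\omega$ assign a sign $\omega_l$ to each index $l\in\{4,\dots,d\}$ outside block $b$. There are at least $2^{d-6}$ choices of $\omega$. Hence the number $G$ of pairs $(b,\omega)$ is at least $mn/512$.

For each pair and a small $\zeta>0$, define a linear map $J:R^3\to R^n$ as follows.

- Block $b$ of $J\xi$ is $Q\xi$.
- Coordinates $1,2,3$ are $\zeta\ell_1(\xi),\zeta\ell_2(\xi),\zeta\ell_3(\xi)$.
- Each remaining coordinate $l\le d$ is $\zeta\omega_l\ell_1(\xi)$.
- All other coordinates are zero.

Recompute the run of Lemma 3, with the same initial data and labels, using the modified update
$$\hat E^+=\hat E+\xi^{q+1}s^TJ^TJ/\|Js\|^2,\qquad s=\xi^{q+1}-\xi^q .$$
Since $J^TJ\to I$ as $\zeta\to0$, the recomputed run converges to the original one. So for small $\zeta$ it satisfies (B) and (C), and the points $J\xi^q$ satisfy (A). We call $J\xi^0,\dots,J\xi^N$ the *copy* $(b,\omega)$.

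The modified update has the following property. If an $n\times n$ matrix $E$ satisfies $\|E\|<1$ and $EJ=J\hat E$, then the step (2.3) leads from $J\xi^q$ to $J\xi^{q+1}$, and $E^+J=J\hat E^+$.

(ii) *The sequence.* List all copies in order of nondecreasing $b$. Multiply them by positive numbers so that the first point of each copy has $\theta$ times the norm of the last point of the preceding copy. Let $x^0,x^1,\dots$ be the resulting sequence. Its quotients have the required size, and every point has a signature.

Call a signature *working* if its first and third signs agree, and *relay* otherwise. By (C), exactly the last point of each copy has a relay signature. By (B), the working signatures in a copy correspond one-to-one to the labels used in it. For fixed $b$, a signature determines $\omega$, since $\omega_l=\operatorname{sign}(x_1x_l)$. Therefore each signature occurs in at most one copy per block.

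It remains to find initial matrices $E_i$ of norm at most $\delta$ that generate this sequence. By (2.3), the changes $x^{q+1}s_q^T/\|s_q\|^2$ of the matrices are already determined by the sequence. For unused signatures we take $E_i=0$.

(iii) *Working signatures.* Suppose that $i$ occurs in the copies with embeddings $J_1,\dots,J_r$, in this order. Let $\hat E_l$ be the initial $3\times3$ matrix of its label in the $l$-th of these copies, and let $\Delta_l$ be the sum of the changes made to its matrix there. By the property in (i), it is enough to have
$$E_iJ_l=J_l\hat E_l-(\Delta_1+\dots+\Delta_{l-1})J_l\qquad(l=1,\dots,r).$$
These copies belong to different blocks. So as $\zeta\to0$, the matrix $(J_1,\dots,J_r)$ tends to one with orthonormal columns, and $\Delta_{l'}J_l\to0$ for $l'<l$. Hence for small $\zeta$ the equations have a unique solution that vanishes on the orthogonal complement of those columns. It tends to a block diagonal matrix with nonzero blocks $Q\hat E_lQ^T$, whose norm is $\theta<\delta$.

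(iv) *Relay signatures.* Let $q_1<\dots<q_r$ be the steps that start at a point with relay signature $i$. They leave copies in blocks $b_1<\dots<b_r$. Let $S$ have the columns $\hat s_{q_l}$, and let $X$ have the columns $x^{q_l+1}/\|s_{q_l}\|$. The first equation of (2.3) holds at all these steps exactly when
$$E_iS=-XT,$$
where $T$ is the upper triangular part of $S^TS$, including the diagonal.

Put $\beta=\theta/(1-\theta)\le1/15$ and consider the limit $\zeta\to0$. The $l$-th column of $X$ has norm at most $\beta$ and lies in block $b_l$ or in block $b_l+1$. Each block contains at most two columns, so $\|X\|\le\sqrt2\beta$. The $l$-th column of $S$ lies in the sum of these two blocks, and its component in block $b_l+1$ has norm at most $\beta$. Thus $S^TS$ is tridiagonal, with unit diagonal and other entries of modulus at most $\beta$. The solution $E_i=-XT(S^TS)^{-1}S^T$ therefore has limiting norm at most
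$$\sqrt2\,\beta(1+\beta)(1-2\beta)^{-1/2}<1.8\,\theta<\delta .$$

Fix $\zeta>0$ so small that these finitely many requirements all hold. By induction on $q$, the matrices $E_i$ generate the sequence of (ii). (Q.E.D.)

Theorems 1 and 2 together give (1.1).

## 4. Infinite Runs

The run in Theorem 2 depends on $k$. We now construct one run that is slow forever. It is built backward in time, and the order in which the orthants are visited serves as a control.

**Lemma 4.** (van Aardenne-Ehrenfest and de Bruijn [1].) Consider a finite directed multigraph in which every vertex has equal in-degree and out-degree. Fix a vertex $o$, and order the edges leaving each vertex. Suppose that the last edges of the vertices other than $o$ form a spanning tree directed toward $o$. Then the walk from $o$ that always takes the first unused edge is an Euler circuit.

We apply this to the eight triples $i=(c_i,\sigma_i,p_i)$, where $c_i\in\{1,2\}$ and $\sigma_i,p_i\in\{1,-1\}$. Let $o=(1,1,1)$.

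**Lemma 5.** Let a sign $D(i,\sigma)$ be given for each triple $i$ and each $\sigma=\pm1$. There is a closed walk of 288 edges from $o$ such that

(A) every edge $i\to l$ has $c_l\ne c_i$,

(B) along the successive edges $i\to l$ leaving any $i$, the signs $\sigma_l$ are $-1,1,\dots,-1,1$,

(C) for each $i$ and $\sigma$, the sum of $p_l$ over the edges $i\to l$ with $\sigma_l=\sigma$ is $8D(i,\sigma)$.

**Proof:** Put $b_l=p_l\sum_{i:\,c_i\ne c_l}D(i,\sigma_l)$. Then $|b_l|\le4$, and the four numbers $b_l$ with a given $c_l$ have sum zero. For $c_i\ne c_l$, draw
$$9+4D(i,\sigma_l)p_l+b_i\ \ge1$$
edges from $i$ to $l$. The in-degree and out-degree of $i$ are both $36+4b_i$, so there are 288 edges. They satisfy (C), and half of the edges leaving each $i$ have $\sigma_l=1$. Order these edges as in (B), with the last one going to $(3-c_i,1,1)$. From every vertex other than $o$, the last edges lead to $o$ in at most two steps. So Lemma 4 applies. (Q.E.D.)

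**Theorem 3.** Let $F$ and $z$ be as in Theorem 2, and suppose that $f_i$ is affine for every $i\in I(z)$. Let $\gamma>0$, $0<\delta\le1/8$, $\alpha_q\ge0$ and $\sum\alpha_q^2<\infty$. Then there is a $(\gamma,\delta)$-run that never reaches $z$, has all its iterates in the interiors of orthants, and satisfies $\varepsilon_q\ge\alpha_q$ for all large $q$.

**Proof:** By Lemma 1 it suffices to find an infinite model run. We may assume $n=d=3$, using the isometry that fixes $e_1,e_2$ and sends $e_3$ to $(e_3+\dots+e_d)/\sqrt{d-2}$. Let $\theta=\delta/2$, and let $\kappa>0$ be a sufficiently small absolute constant.

(i) *Reference matrices.* Let $v_1=(1,1,0)/\sqrt2$, $v_2=(1,-1,0)/\sqrt2$ and $e=(0,0,1)$. For a triple $i$ write
$$v=v_{c_i},\qquad v'=v_{3-c_i},\qquad V=\operatorname{span}\{v',e\},\qquad w_i^*=v+p_i\kappa\theta e .$$
The eight vectors $\sigma_iw_i^*$ lie in the eight open octants, which we name accordingly. Define $E_i^*$ by
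$$E_i^*w_i^*=0,\qquad E_i^*v'=\theta e,\qquad E_i^*e=\theta v'+2\theta^2e .$$
Then $\|E_i^*\|<3\theta/2$, and for every real $\xi$,
$$(E_i^*|_V)^{-1}(v'+\xi e)=(-2+\xi/\theta)v'+e/\theta .\tag{4.1}$$

Every matrix stored for $i$ will have range $V$ and be invertible on $V$. Its kernel is then spanned by a unique vector $w=v+hv'+\eta e$. With such a matrix we associate the numbers
$$\zeta=h+2\theta(\eta-p_i\kappa\theta),\qquad g^\sigma=|h|+\sigma\sigma_i\zeta\quad(\sigma=\pm1).$$
Note that $|h|$ is the mean of the two numbers $g^\sigma$.

(ii) *One backward step.* Let $E^+$ be such a matrix for $i$, with $h\ne0$. Let $x^+=\lambda^+u$, where $u=v'+\xi^+e$, be a point in the octant $l$, with $c_l\ne c_i$ and $\operatorname{sign}\lambda^+=\sigma_l$. Put $\lambda=-\lambda^+/h$ and
$$x=\lambda\{v+(\eta-h\xi^+)e\},\qquad E=E^+-h\,uw^T/\|w\|^2 .\tag{4.2}$$
Then $s=x^+-x=-\lambda w$, $Es=-x^+$ and $E^+=E+x^+s^T/\|s\|^2$. So (2.3) leads from $(x,E)$ to $(x^+,E^+)$. If $\operatorname{sign}h=-\sigma_i\sigma_l$, then $\operatorname{sign}\lambda=\sigma_i$.

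Suppose that $\|E^+-E_i^*\|$, $|\xi^+-p_l\kappa\theta|$ and $|h|$ are at most a small number $\nu$. Then $\|E-E_i^*\|\le3\nu$, so $E$ is again invertible on its range $V$. Since $Ew=-hu$, its kernel vector is $w+h(E|_V)^{-1}u$. By (4.1) we can fix $\nu\in(0,\kappa\theta/2)$, depending only on $\theta$ and $\kappa$, so that the numbers $h^-,\zeta^-$ belonging to $E$ satisfy
$$|h^-+h-\kappa p_lh|\le\kappa^2|h|,\qquad|\zeta^--\zeta-\kappa p_lh|\le\kappa^2|h| .$$
Thus $h$ changes sign. If $\operatorname{sign}h=-\sigma_i\sigma_l$, the change in $g^\sigma$ is
$$-\kappa p_l(1+\sigma\sigma_l)|h|,\quad\text{with an error of at most }2\kappa^2|h|.\tag{4.3}$$

(iii) *Targets.* Divide the steps into rounds $r=0,1,\dots$ of 288 steps each. Let $\beta_r$ be the largest $\alpha_q$ in round $r$, and put
$$a_r=\sum_{j\ge r_0}(8\beta_j+2^{-j})(1+\kappa)^{-|r-j|}.$$
Then $a_r>0$, consecutive terms differ by a factor of at most $1+\kappa$, and $a_r\ge8\beta_r$ for $r\ge r_0$. By Young's convolution inequality, $\sum a_r^2\to0$ as $r_0\to\infty$.

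(iv) *Finitely many rounds.* Fix a last round $R$. At its end, take the point $w_o^*$. For each $i$, take the matrix that agrees with $E_i^*$ on $V$ and has $h=-\sigma_ia_R$ and $\zeta=0$. We go backward through the rounds $R,\dots,0$. On entering round $r$ from its end we shall have, for every $i$ and $\sigma$,
$$\operatorname{sign}h_i=-\sigma_i,\qquad|g_i^\sigma-a_r|\le a_r/2,\tag{4.4}$$
and the point will lie in the octant $o$. This holds for $r=R$.

Given (4.4), put $D(i,\sigma)=1$ if $g_i^\sigma\ge a_r$, and $D(i,\sigma)=-1$ otherwise. Traverse the walk of Lemma 5 in reverse, applying (4.2) at each edge $i\to l$. We claim that throughout the round,
$$a_r/4\le g_i^\sigma\le2a_r,\qquad\|E_i-E_i^*\|\le\nu\qquad\text{for all }i,\sigma,\tag{4.5}$$
and that the point at a vertex $i$ is a positive multiple of $\sigma_i(v+\xi e)$ with $|\xi-p_i\kappa\theta|\le\nu$.

Suppose that this is true up to the current step. For large $r_0$ we have $|h|\le2a_r\le\nu$, so (ii) applies. Its sign condition holds by (4.4), by (B) of Lemma 5, and because $h_i$ changes sign at each use. By (4.3), a step changes $g_i^\sigma$ by at most $6\kappa a_r$. Taking $288\cdot6\kappa\le1/4$, we get the first part of (4.5) after the step.

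It follows that $\|w-w_i^*\|\le Ca_r$ before and after the step. Here and below, $C$ denotes constants depending only on $\theta$. Let $\Pi_i$ be the orthogonal projection onto the complement of $w_i^*$. By (4.2), $\|(E-E^+)\Pi_i\|\le Ca_r^2$. Also $\|(E-E_i^*)w_i^*\|=\|Ew_i^*\|\le Ca_r$, since $E$ annihilates a vector within $Ca_r$ of $w_i^*$. Adding the first estimate over all backward steps made so far, and then using the second, we obtain
$$\|E-E_i^*\|\le C\Big(\sup_ra_r+\sum_ra_r^2\Big).$$
Moreover, the new point has $|\xi-p_i\kappa\theta|\le Ca_r$ by (4.2). Fix $r_0$, independently of $R$, so large that both bounds are at most $\nu$. The claim follows.

Let $\bar h\in[a_r/2,3a_r/2]$ be the value of $|h_i|$ on entering the round. During the round, $|h_i|=\bar h(1+O(\kappa))$. By (4.3) and (C) of Lemma 5, the total change in $g_i^\sigma$ is
$$-16\kappa\bar hD(i,\sigma)+O(\kappa^2\bar h),$$
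with absolute implied constants. For small $\kappa$, this is a move in the direction $-D(i,\sigma)$ of length between $7\kappa a_r$ and $25\kappa a_r$. Afterwards $|g_i^\sigma-a_r|\le(1/2-7\kappa)a_r$. For $r\ge1$ this gives $|g_i^\sigma-a_{r-1}|\le a_{r-1}/2$. Each $h_i$ has changed sign an even number of times. So (4.4) holds for $r-1$.

(v) *The limit.* For every $R$ we now have a model run of $R+1$ rounds, which we scale to $\|x^0\|=1$. Its matrices have norm at most $\delta$. The directions of its points lie in fixed compact subsets of the open octants that label them. By (4.2) and (4.5), each quotient in round $r$ is at least $|h|/2\ge a_r/8$.

Choose a sequence $R\to\infty$ along which the initial data converge and the label of each step is eventually constant. By continuity, the limiting data generate an infinite model run with the same properties. Since $a_r/8\ge\beta_r$ for $r\ge r_0$, the theorem follows. (Q.E.D.)

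**Remark.** For $\gamma$ as in Theorem 1, the condition $\sum\alpha_q^2<\infty$ is also necessary. Taking $\alpha_q=1/(\sqrt q\,\log q)$ for $q\ge2$, we get a single run with
$$\log\|y^k-z\|=-(\tfrac12+o(1))\,k\log k .$$
So the exponent $1/2$ in (1.1) cannot be improved even if the constants are allowed to depend on the run.

## 5. An Explicit Example

Theorem 2 chooses the initial matrices of different orthants independently. For a complementarity problem it is natural to derive all of them from one approximation of the Jacobian of $f$. We show that this does not remove the exponential delay.

Let $n=4r$, let $I$ be the identity matrix of order $2r$, and put
$$P=\begin{pmatrix}I\\-I\end{pmatrix},\qquad H=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix},\qquad f(x)=Hx .$$
The matrix $H$ is positive definite, and the solution is $z=0$. Describe an orthant by the diagonal 0–1 matrix $D$ that marks its nonnegative coordinates. The Jacobian of $F$ on it is $A=HD+I_n-D$. This splits into $2\times2$ blocks, from which $\|A^{-1}\|\le2$.

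Let $0<\theta\le1/72$. Let $\Omega$ be block diagonal, with the plane rotations through the angles $\pi/2^j$, $j=0,\dots,r-1$, as its blocks. Put
$$Z=2\theta\Omega(I-\theta\Omega)^{-1},\qquad\tilde H=H+PZP^T .$$
On each orthant use the initial matrix $C=\tilde HD+I_n-D$. Its relative error is at most $2\|\tilde H-H\|\le9\theta$.

If $Pw$ is an interior point of the orthant, then $P^TDP=I$. Hence $AP=2P$ and $CP=P(2I+Z)$. A first visit to that orthant therefore sends $Pw$ to
$$P\{w-2(2I+Z)^{-1}w\}=P(\theta\Omega w).$$
Let $w^q$ have the $j$-th block $\theta^q(\cos\varphi,\sin\varphi)$, where $\varphi=\pi(q+1/3)/2^j$. Then $w^{q+1}=\theta\Omega w^q$, and no coordinate vanishes. The sign of $\sin\varphi$ is $(-1)^{\lfloor q/2^j\rfloor}$, so the signs record the binary digits of $q$. Thus the points $Pw^q$ with $q<2^r$ lie in different open orthants. Starting from $y^0=Pw^0$, Algorithm EQN gives
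$$\|y^k\|=\theta^k\|y^0\|\qquad\text{for all }k\le2^{n/4}.$$
In these steps it stores $2^{n/4}$ updated matrices and uses none of them.

For comparison, keep a single approximation $H_q$ of $H$, following the idea of [7] and [11]. Start with $H_0=\tilde H$, compute $s_q$ with the matrix $H_qD+I_n-D$, and apply Broyden's update to $H_q$ with the pair $(Ds_q,HDs_q)$. Then
$$Ay^{q+1}=-(H_q-H)Ds_q .$$
If $Ds_q=0$, the solution has been found. Otherwise put $u=Ds_q/\|Ds_q\|$, so that $H_{q+1}-H=(H_q-H)(I_n-uu^T)$. Then $\varepsilon_q\le1/7$ and $\varepsilon_q\le(16/7)\|(H_q-H)u\|$. Summing squares as in Theorem 1, we obtain
$$\|y^k\|\le(13\theta\sqrt{n/k})^k\|y^0\| .$$
From the same data, the one-matrix method is ahead after $O(n)$ steps. The exponential delay is therefore caused by the separate storage of the matrices.

## 6. Concluding Remark

All our lower bounds are worst-case statements about inexact initial matrices. They say nothing about typical initial data, and with exact Jacobians a problem with affine pieces is solved locally in one step. Nor do they say that exponentially many steps are needed to reach a fixed accuracy, since the linear rate $3\delta$ is always available. What can take exponentially long is to improve on that rate by more than a constant factor.

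For $d=2$, Lemma 2 and the isometry (3.1) give the lower bound $(\delta/(80\sqrt k))^k$. This matches Theorem 1 for bounded $n$. We have not determined the dependence on $n$ for $d=2$, or the worst-case rate for $d=1$.
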